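# Short Lists of Regression Fits: Maximal Breakdown Point and Sample Size Threshold for Normal Regressors

Claude

*Autonomous unpublished manuscript*

A single regression equivariant fit cannot survive the replacement of more than half of the data. We ask how much more contamination can be tolerated when $L$ fits are reported and only one of them has to be right. For $n$ observations, $p$ normally distributed regressors, and $L\le n^{1/5}$, we determine the largest breakdown point of a regression and affine equivariant list, up to a term that vanishes as $n\to\infty$. It is attained by a sequential form of least median of squares, and with increasing $L$ it approaches $1-\sqrt{p/n}$. The upper bound comes from data sets that contain many heavily overlapping normal samples, each following a different hyperplane. The same method gives a sharp threshold for list-decodable regression with standard normal regressors, without any equivariance. If a fraction $\alpha<1/2$ of the data is good, a list of bounded length can come within a constant multiple of the error scale when $n/p$ has a limit above $1/\alpha^2$. When the limit is below $1/\alpha^2$, no list of length at most $n^{1/5}$ has this guarantee.

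KEY WORDS: Breakdown point; Least median of squares; Leverage points; List-decodable regression; Johnson bound.

## 1. INTRODUCTION

Consider the linear model $y_i=x_i\theta+e_i$ $(i=1,\dots,n)$, in which the regressors $x_i$ are row vectors of dimension $p$. The breakdown point of an estimator of $\theta$ is the smallest fraction of the observations whose replacement can carry the estimate beyond all bounds (Donoho and Huber 1983). Rousseeuw (1984, Remark 1) proved that for a regression equivariant estimator it is at most
$$([(n-p)/2]+1)/n, \tag{1.1}$$
where brackets denote the integer part. This value is reached by the repeated median (Siegel 1982) and by a variant of the least median of squares (LMS) estimator. Davies and Gather (2005) placed the bound in a general theory of equivariance.

The reason for (1.1) is that a contaminated sample may have two equally good explanations. Rousseeuw (1984, Section 2) records a suggestion of D. Hoaglin for detecting such ambiguity, namely to compute the second best local minimum of the LMS criterion along with the best. This leads to a question: What takes the place of (1.1) when two fits, or $L$ fits, may be reported?

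Lists of estimates have since been studied under the name of list-decodable learning (Charikar, Steinhardt, and Valiant 2017). For regression with a fraction $\alpha$ of good observations, Karmalkar, Klivans, and Kothari (2019) and Raghavendra and Yau (2020) obtained lists whose length depends only on $\alpha$. Diakonikolas et al. (2021, Theorem 1.4) showed that $O(p/\alpha^3)$ observations suffice for standard normal regressors. The only lower bound on the sample size that we know of is the obvious $p/\alpha$. These results leave open the order of the tradeoff between contamination and $p/n$, which (1.1) gives exactly for one fit.

The answer is described by the function
$$a_L(\rho)=\min_{k=1,\dots,L}\left\{\frac{k+1}{2(L+1)}+\frac{L\rho}{2k}\right\},\qquad 0\le\rho\le1. \tag{1.2}$$
This is a form of Johnson's (1962) bound in coding theory. It satisfies
$$\sqrt\rho\le a_L(\rho)\le\sqrt\rho+1/(L+1). \tag{1.3}$$
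We shall see that for normal regressors and short equivariant lists, the best breakdown point is asymptotically $1-a_L((p-1)/n)$.

Local minima of the LMS criterion do not in general reach this value (Section 3), but the following procedure does. Call a set $A$ of observations *admissible* if it has $h$ members and its regressors span $\mathbb R^p$. Its half-width is
$$w(A)=\min_\theta\max_{i\in A}|y_i-x_i\theta|.$$
For $j=1,2,\dots$, choose an admissible set $A_j$ to
$$\text{minimize } w(A)\quad\text{subject to}\quad |A\cap A_l|\le b\ \text{ for all } l<j, \tag{1.4}$$
and stop when no candidate is left. Report the minimax fit of each $A_j$. We take
$$h=[\,n\,a_L(b/n)\,]+1, \tag{1.5}$$
with $b=p-1$ unless stated otherwise, and call the result the *LMS list*. In simple regression, each step selects the $h$ points lying in the narrowest strip, with at most one point taken from each earlier selection.

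It is not hard to bound the breakdown point of this list from below. The main work is to show that no other method does better, even one that exploits the normality of the good data. Section 2 states the results, Section 3 illustrates them, and Section 4 compares them with related work.

## 2. PROPERTIES OF LISTS OF FITS

An *$L$-list* is a Borel measurable rule $T$ that assigns to each sample a set of at most $L$ vectors in $\mathbb R^p$. It is *regression equivariant* if replacing every $y_i$ by $y_i+x_iv$ translates this set by $v$. It is *affine equivariant* if replacing every $x_i$ by $x_iC$, with $C$ nonsingular, multiplies the set by $C^{-1}$.

A list breaks down when all of its members are carried away. Thus we put
$$\epsilon^*(T,X)=\min\Big\{m/n;\ \sup_{X'}\operatorname{dist}(0,T(X'))=\infty\Big\}, \tag{2.1}$$
where $X'$ runs over the samples that differ from $X$ in at most $m$ observations. The distance to an empty list is infinite. For $L=1$ this is the usual definition.

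A sample is in *general position* if any $p$ of its regressors are linearly independent. It is a *normal sample* if the $x_i$ are independent $N(0,\Sigma)$ with $\Sigma$ nonsingular, and the $e_i$ are iid and independent of the $x_i$. The error distribution is arbitrary. All proofs are in the Appendix.

**Lemma 1.** Let $0\le b<n$ and let $h$ be given by (1.5). Then $b<h\le n$, and the procedure (1.4) selects at most $L$ sets.

Ties in (1.4) are broken by the lexicographic order of the index sets. If $A_j$ has several minimax fits, we take the one with the smallest sum of squared residuals on $A_j$. The LMS list is then regression, scale, and affine equivariant.

**Theorem 1.** If $p\le n$ and $X$ is in general position, the breakdown point of the LMS list is at least
$$1-\frac1n\Big[n\,a_L\Big(\frac{p-1}{n}\Big)\Big].$$

For $L=1$ this equals (1.1). The next theorem is the counterpart of Rousseeuw's upper bound.

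**Theorem 2.** There is an absolute constant $C$ such that for $n\ge2$, $p\le n$, every regression and affine equivariant $L$-list $T$, and a normal sample $X$,
$$E\,\epsilon^*(T,X)\le 1-a_L\Big(\frac{p-1}{n}\Big)+CL^2\sqrt{\frac{\log n}{n}}.$$

**Corollary 1.** Let $n\to\infty$ with $p\le n$ and $L\le n^{1/5}$. At normal samples the LMS list has breakdown point $1-a_L((p-1)/n)+o_P(1)$, and no regression and affine equivariant $L$-list exceeds this by more than $o_P(1)$. If also $L\to\infty$, this value is $1-\sqrt{p/n}+o_P(1)$.

The bound (1.1) requires only regression equivariance, so it also covers the repeated median. A list that is not affine equivariant has an additional weapon: it may be told $\Sigma$, and may discard any subset whose regressors do not look like a sample from $N(0,\Sigma)$. In the whole range above 50% contamination, this does not move the limit.

**Theorem 3.** Let $p/n\to\rho\in(0,1]$ and $L\le n^{1/5}$. Every sequence of regression equivariant $L$-lists, which may depend on $\Sigma$, satisfies at normal samples
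$$\epsilon^*(T,X)\le\max\{1-\sqrt\rho,\ 1/2\}+o_P(1).$$

Finally we drop equivariance and turn to the usual model of list-decodable regression. There are $g=\lceil\alpha n\rceil$ good observations, forming a normal sample with $\Sigma=I$ and $N(0,\sigma^2)$ errors, $\sigma\ge0$. An opponent who has seen these observations and $\theta$ adds $n-g$ others. The data are then presented in random order.

**Theorem 4.** Let $0<\alpha<1/2$ and $p/n\to\rho<\infty$.

(a) Suppose $\rho<\alpha^2$. Fix any $L$ with $a_L(\rho)<\alpha$, for instance $L=[1/(\alpha-\sqrt\rho)]$. There are constants $\rho'$ and $C$, depending only on $\alpha,\rho,L$, such that the LMS list with $b=[\rho'n]$ satisfies
$$P\{\operatorname{dist}(\theta,T)\le C\sigma\}\to1,$$
uniformly in $\theta$, $\sigma$, and the opponent.

(b) Suppose $\rho>\alpha^2$. For each $\eta\in(0,1)$ there is a constant $c=c(\alpha,\rho,\eta)>0$ such that the following holds for all large $n$. For every $\sigma\ge0$, every $L\le n^{1/5}$, and every $L$-list $T$, possibly randomized, there are a $\theta$ with $\|\theta\|\le1$ and an opponent for which
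$$P\{\operatorname{dist}(\theta,T)\ge c/L\}\ge1-\eta.$$

Part (b) includes $\sigma=0$. Exact recovery by a short list therefore has its threshold at $n=p/\alpha^2$, with leading constant 1.

## 3. EXAMPLES

Table 1 gives values of $1-a_L(\rho)$. A second fit is useful exactly when $\rho<1/3$. With ten observations per parameter, it raises the breakdown point from 45% to about 57%, while the limit for increasing $L$ is about 68%. With four observations per parameter, short lists cannot get beyond 50%.

*Table 1. The Limiting Maximal Breakdown Point $1-a_L(\rho)$*

| $\rho$ | $L=1$ | $L=2$ | $L=3$ | $L=5$ | $L=10$ | $L\to\infty$ |
|---|---|---|---|---|---|---|
| 0 | .500 | .667 | .750 | .833 | .909 | 1 |
| .01 | .495 | .657 | .735 | .808 | .859 | .900 |
| .05 | .475 | .617 | .675 | .708 | .739 | .776 |
| .10 | .450 | .567 | .600 | .625 | .652 | .684 |
| .25 | .375 | .417 | .438 | .458 | .477 | .500 |
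| .50 | .250 | .250 | .250 | .271 | .279 | .293 |

The mechanism is visible for $L=2$. Take three hyperplanes and put $p-1$ points in each pairwise intersection. There are then $n=3(p-1)$ points, and each hyperplane contains two thirds of them. Two fits cannot account for all three hyperplanes. To turn such a picture into a statistical bound, one must arrange that the points on every hyperplane look like an ordinary normal sample, although the hyperplanes share their points.

As a second example, consider reporting the $L$ best local minima of the $h$th smallest squared residual. Assume that $h>p\ge2$ and that no $h$ good observations can be fitted exactly. There are two ways to break this list.

First, replace $n-h+1$ observations by one point $(x,\lambda)$ with $x\ne0$. On any fixed ball the criterion equals $(\lambda-x\theta)^2$ for large $\lambda$, so all local minima leave the ball.

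Second, use $h-1$ outliers $(x_i,\lambda x_i\theta_0)$, with $x_i\theta_0\ne0$ and with regressors spanning a subspace $V$ of dimension $p-1$. Use $L$ further outliers $(x,l\lambda)$, $l=1,\dots,L$, with $x\notin V$. The criterion now has at least $L$ zeros. Every zero fits some outlier exactly, so all of them tend to infinity with $\lambda$.

The breakdown point is therefore at most $\min(n-h+1,\,h-1+L)/n\le(n+L)/(2n)$, whatever $h$ is chosen. The gain in Table 1 is due to the restriction on overlaps in (1.4).

## 4. RELATED APPROACHES

The counting argument behind Lemma 1 is Johnson's (1962), and the radius $1-\sqrt\rho$ is familiar from the list decoding of Reed–Solomon codes (Guruswami and Sudan 1999). Arguments based on small overlaps were used in regression by Karmalkar, Klivans, and Kothari (2019) and by Diakonikolas et al. (2021, Section 2.1). For $\sigma=0$, the existence of some bounded list under the condition of Theorem 4(a) also follows from Proposition 2.4 of the former article, combined with general position. The main contribution here is thus the converse, in Theorems 2, 3, and 4(b).

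Those two articles contain lower bounds of other kinds. They concern discrete regressors, the dependence of the error on $\sigma$ and $\alpha$, and the power of statistical query algorithms. Specially constructed codes show that Johnson's bound can be tight (Goldreich, Rubinfeld, and Sudan 2000; Justesen and Høholdt 2001). In our problem the good part of the design is random and cannot be constructed.

In fact, random designs do much better than Johnson's bound when only the responses are contaminated. The theorem of Brakensiek, Gopi, and Makam (2023) on generic codes implies that for almost every design, and any responses, at most $L$ regression hyperplanes pass through $(n+Lp)/(L+1)$ or more observations. For data without noise, a bounded list then tolerates any fraction of bad responses below $1-\rho$. Leverage points lower the limit to $1-\sqrt\rho$. For a single fit the two kinds of contamination have the same limit $(1-\rho)/2$, so this cost of leverage appears only with lists.

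The proofs borrow several tools. Hiding a nonnormal distribution in a random direction and matching its moments is the device of Diakonikolas, Kane, and Stewart (2017), which Diakonikolas et al. (2021) applied conditionally on the response. Truncated second moments of likelihood ratios, and the calculation for a single column of altered variance, are known from spiked matrix models (Banks et al. 2018; Perry et al. 2018). We combine these with Marton's (1986) coupling inequality. This lets us hide many columns one at a time and then repair each overlapping sample so that it is exactly normal.

The results have limits. The LMS list is defined by an exhaustive search, and we make no claim about fast computation or efficiency. The constant $C$ in Theorem 4(a) has not been optimized. Without affine equivariance, we have not determined the best breakdown point for a fixed $L\ge2$ or for $\rho>1/4$. Nor do we know whether lists much longer than $n^{1/5}$, but still of polynomial length, can pass $1-\sqrt\rho$.

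## APPENDIX

### Proof of (1.3) and Lemma 1

Put $M=L+1$. On $[1,M]$ the function
$$\varphi(z)=\max_{1\le k\le L}\{kz-k(k+1)/2\}$$
interpolates $z(z-1)/2$ linearly between the integers. By (1.2), $z=Ma_L(\rho)$ is the solution in $[1,M]$ of
$$\varphi(z)=\tbinom M2\rho. \tag{A.1}$$
The inequality $\varphi(z)\ge(z-1)^2/2$ gives the upper bound in (1.3). The lower bound follows from the arithmetic–geometric mean inequality in (1.2), since $(k+1)/k\ge M/L$. Taking $k=L$ gives $a_L(\rho)\le(1+\rho)/2$. Hence $b<h\le n$.

Suppose that $M$ sets were selected, and let observation $i$ belong to $d_i$ of them. For all integers $d$ and $k$ we have $d(d-1)/2\ge kd-k(k+1)/2$. Therefore
$$\tbinom M2 b\ \ge\ \sum_i\tbinom{d_i}2\ \ge\ kMh-nk(k+1)/2,\qquad k=1,\dots,L.$$
This says that $h\le na_L(b/n)$, contrary to (1.5). ∎

### Proof of Theorem 1

Let $A$ be any admissible set. Since the procedure stops, $A$ meets some $A_j$ in more than $b$ points. For the first such $j$, the set $A$ was a candidate in (1.4). Thus
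$$|A\cap A_j|>b\quad\text{and}\quad w(A_j)\le w(A). \tag{A.2}$$

If at most $n-h$ observations are replaced, let $A$ consist of $h$ original ones. It is admissible, and $w(A)\le R$, where $R$ is the largest $|y_i|$ in the original sample. By (A.2), the fit $\hat\theta_j$ of $A_j$ satisfies $|x_i\hat\theta_j|\le2R$ for $p$ original regressors. These are linearly independent and can be chosen in finitely many ways, so $\|\hat\theta_j\|$ has a bound depending only on $X$. Hence $n\epsilon^*\ge n-h+1$. ∎

### Systems of Overlapping Samples

A matrix is called *standard normal* if its entries are independent $N(0,1)$. An *$(M,g)$-system* consists of a random finite array of rows $(x_i,z_i)$, $i=1,\dots,N$, distinct random vectors $\theta_1,\dots,\theta_M$, and $M$ *groups*. Each group is an ordered set of $g$ distinct indices, and for every $j$ we require that

1. $z_i=x_i\theta_j$ for all $i$ in group $j$;
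2. the $g\times p$ matrix $X_j$ of regressors of group $j$ is standard normal.

In an *affine* system, the second requirement is only that $X_jC_j$ be standard normal for some random nonsingular $C_j$. The groups may overlap, and $N$, $\theta_j$, and $C_j$ may depend on the rows in any way.

**Lemma 2.** Let $T$ be a regression equivariant $L$-list, $X$ a normal sample of size $n$, $M=L+1$, and $g\le n$. Any $(M,g)$-system gives
$$E\,n\epsilon^*(T,X)\le n-g+E(N-n)_++\sqrt{(n/2)\log M}.$$
If $T$ is also affine equivariant, an affine system suffices. Moreover, $\operatorname{var}\epsilon^*(T,X)\le1/(4n)$.

*Proof.* Put $f=n\epsilon^*(T,\cdot)$. This function is invariant under the transformations for which $T$ is equivariant. We may take $\theta=0$. After a fixed change of coordinates, applied also to $T$, we may take $\Sigma=I$.

Changing one observation changes $f$ by at most 1. The bounded differences inequality (McDiarmid 1989) gives
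$$E\exp\{\mu(f(X)-Ef(X))\}\le\exp(n\mu^2/8)\quad\text{for all real }\mu.$$
This implies the variance bound. It also implies that for any $M$ copies $X^{(j)}$ of $X$, however dependent,
$$E\min_jf(X^{(j)})\ge Ef(X)-\sqrt{(n/2)\log M}. \tag{A.3}$$

Attach iid errors $e_i$ to the rows, independently of the system. Let $Z_\lambda$ consist of the points $(x_i,\lambda z_i+e_i)$ with $i\le\min(N,n)$, padded to size $n$ with copies of a fixed point. Put it in a uniformly random order that does not depend on $\lambda$.

Form $X^{(j)}$ as follows. Each point $(x_i,e_i)$ of group $j$ with $i\le n$ takes the position that row $i$ has in $Z_\lambda$. The other points of the group take random free positions. The remaining $n-g$ positions are filled with fresh observations. Given the system and the errors, the positions of the group form a uniformly random injection, so $X^{(j)}$ is a copy of $X$. In the affine case, multiply the fresh regressors by $C_j^{-1}$. Then $X^{(j)}$ becomes a copy of $X$ on multiplying all regressors by $C_j$, which does not change $f$.

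Let $\Delta$ be the smallest distance between two of the $\theta_j$. For each $\lambda>0$, some $\lambda\theta_j$ has distance at least $\lambda\Delta/2$ from $T(Z_\lambda)$, because the list has fewer than $M$ members. One value of $j$ serves for a sequence $\lambda\to\infty$. Subtracting $\lambda x_i\theta_j$ from all responses of $Z_\lambda$ produces a sample that differs from $X^{(j)}$ in at most $n-g+(N-n)_+$ places. By equivariance,
$$\min_jf(X^{(j)})\le n-g+(N-n)_+.$$
Now apply (A.3). ∎

### Hiding a Column

For two random matrices with $g$ rows, let $D$ be the smallest expected number of rows in which they differ, taken over all couplings. This is a metric on their distributions. Marton's inequality states that if the rows are independent under $Q$, then
$$D(P,Q)\le\sqrt{g\,\mathrm{KL}(P\|Q)/2}, \tag{A.4}$$
where KL is the Kullback–Leibler divergence (Marton 1986; Boucheron, Lugosi, and Massart 2013, Chapter 8).

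We use $D$ to *repair* a group. Suppose that its matrix is at distance $D$ from a standard normal matrix. Draw the latter from an optimal coupling, and append the rows that differ to the array, with responses on the hyperplane of that group. This group uses the new rows, and all other groups keep the old ones. The expected increase of $N$ is $D$.

Below, $G$ and $G'$ denote standard normal matrices, and $O$ is a uniformly distributed orthogonal matrix. They are independent of all other variables. For $|q|<1$, let $K_q(a,\cdot)$ be the density of $N(qa,1-q^2)$ with respect to $N(0,1)$. This is Mehler's kernel, which is symmetric in its two arguments.

**Lemma 3.** Let $s$ and $u$ be random vectors in $\mathbb R^g$, where $s$ has independent components or is absent. Let $\mathcal E$ be an event of probability at least $1/2$, and let $(u',\mathcal E')$ be a conditionally independent copy of $(u,\mathcal E)$ given $s$. Suppose that $d\ge3$ and
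$$H(q):=E\Big[1_{\mathcal E}1_{\mathcal E'}\prod_{i=1}^gK_q(u_i,u_i')\Big]\le(1-q^2)^{-(d-3)/2}\quad\text{for }0\le q<1. \tag{A.5}$$
If $G$ has $d-1$ columns and $G'$ has $d$, then
$$D\big((s,[u,G]O),\,(s,G')\big)\le gP(\mathcal E^c)+\tfrac12\sqrt{g\log(16d)}.$$

*Proof.* Fix $0<\tau<1$, and replace $u$ by $\tau u+\sqrt{1-\tau^2}\,\xi$ with $\xi$ standard normal. Given $s$, its distribution restricted to $\mathcal E$ has density
$$\omega_s(z)=E\Big[1_{\mathcal E}\prod_iK_\tau(u_i,z_i)\,\Big|\,s\Big]$$
with respect to the standard normal law. The mean of $\|\omega_s\|_2^2$ is $H(\tau^2)<\infty$.

The corresponding density of $(s,[u,G]O)$ with respect to the law of $(s,G')$ is $\ell(s,Y)=E_e\,\omega_s(Ye)$, where $e$ is uniform on the unit sphere of $\mathbb R^d$. By the semigroup property of Mehler's kernel,
$$\int\ell^2=E\,H(\tau^2Q),$$
where $Q$ is the inner product of two independent copies of $e$.

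Expanding $\omega_s$ in Hermite polynomials shows that $H(\tau^2q)$ is a power series in $q$ with nonnegative coefficients. Therefore
$$H(\tau^2q)\le H(\tau^2|q|)\le(1-q^2)^{-(d-3)/2}.$$
The density of $Q$ is $c_d(1-q^2)^{(d-3)/2}$ with $c_d\le\sqrt{d/(2\pi)}$. Hence $\int\ell^2\le\sqrt d$.

After conditioning on $\mathcal E$, Jensen's inequality bounds the divergence by $\log(4\sqrt d)$. This persists as $\tau\to1$, because the divergence is weakly lower semicontinuous. Apply (A.4), and note that removing the conditioning costs at most $gP(\mathcal E^c)$ in $D$. ∎

The lemma can be applied to several columns in succession. Suppose that, given $s$, all entries of $u_1,\dots,u_m$ are independent, and that the law of an entry in row $i$ depends on $s$ only through $s_i$. Let $P_l$ be the law of $[s,u_1,\dots,u_l,G]O$, with $p$ columns in all.

Rotating the block $[u_l,G]$ by an independent uniform orthogonal matrix does not change $P_l$. Couple $s$ and this rotated block as in Lemma 3. Then generate $u_1,\dots,u_{l-1}$ on both sides, using equal values in rows where $s_i$ agrees, and multiply by the same $O$. This shows that
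$$D(P_l,P_{l-1})\le gP(\mathcal E^c)+\tfrac12\sqrt{g\log(16p)}, \tag{A.6}$$
provided that $u_l$ satisfies the assumptions of Lemma 3 with $d$ equal to the width of its block.

### Proof of Theorem 2 and Corollary 1

Put $M=L+1$, $\rho=(p-1)/n$, and $a=a_L(\rho)$. We may assume that $n$ is large and $L^2\le\sqrt n$, since otherwise the bound is trivial for large $C$.

If $p\le M$, then $a\le1/M+L^2/(2n)$. In this case apply Lemma 2 to $M$ disjoint groups of size $[n/M]$ on distinct hyperplanes. From now on let $p>M$ and $g=[an]$.

1. *The groups.* Independently for each $i\le n$, choose an integer $d_i\in\{[Ma],\lceil Ma\rceil\}$ with mean $Ma$. Assign $i$ to a uniformly chosen set of $d_i$ groups. The size of a group is binomial $(n,a)$. By (A.1), the size of the intersection of two groups is binomial $(n,\rho)$. Both have standard deviation at most $\sqrt n/2$.

   For each pair of groups, remove indices from one of them until they share at most $p-M-1$. Then bring each group to size $g$ by removing indices or by adding new ones that belong to no other group. The expected number of new indices is at most
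$$M\sqrt n/2+\tbinom M2(M+\sqrt n/2)=O(L^2\sqrt n).$$
   Fix an outcome that does not exceed this bound.

2. *The rows.* Let $W$ have one row for each index and $p+1$ columns. Put $W_{ij}=0$ if $j\le M$ and $i$ belongs to group $j$. All other entries are independent $N(0,1)$. Define
$$z_i=W_{i,p+1},\qquad x_{ik}=W_{i,p+1}-W_{ik}\quad(k\le p).$$
   On group $j$ we have $z_i=x_{ij}$, so $\theta_j$ is the $j$th coordinate vector. Let $W_j$ consist of the rows of group $j$, with column $j$ deleted. Then $X_j$ is $W_j$ times a fixed nonsingular matrix.

3. *The repair.* The columns of $W_j$ are independent. All are standard normal except for $M-1$ of them, each of which is zero on a fixed set $B$ with $|B|\le p-M-1$ and standard normal elsewhere. For such a column, with $s$ absent and $\mathcal E$ certain,
$$H(q)=K_q(0,0)^{|B|}=(1-q^2)^{-|B|/2}.$$
   The blocks in (A.6) have width $d\ge p-M+2$, so (A.5) holds. Thus $W_jO$ is within distance $O(L\sqrt{n\log n})$ of a standard normal matrix. Repair each group in these coordinates and transform the new rows back.

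We have obtained an affine system with $E(N-n)_+=O(L^2\sqrt{n\log n})$, and Lemma 2 proves the theorem. The corollary follows from Theorems 1 and 2, the variance bound in Lemma 2, and (1.3). ∎

### A System With Standard Normal Groups

Without affine equivariance, all groups must be standard normal in the same coordinates. We now hide columns that coincide with the response on a fraction $\beta$ of the rows. For $0<\beta\le1/2$, put
$$t=\sqrt\beta,\qquad v=1-t,\qquad r=\beta/(1-\beta).$$
Independently for each $i$, let $s_i$ be $N(0,v)$ and let $i$ belong to a set $B$ with probability $\beta$, independently of $s_i$. Given these, put
$$u_i=s_i\ \text{ if } i\in B,\qquad u_i\sim N(-rs_i,\,1-r^2v)\ \text{ if } i\notin B. \tag{A.7}$$
The choice of $r$ makes $E(u_i\mid s_i)=0$. The choice of $v$ will allow $s$ itself to be hidden afterwards.

**Lemma 4.** For (A.7) with $g$ rows, let $\nu\ge\beta g$ and
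$$\mathcal E=\Big\{|B|\le\nu,\ \sum_{i\in B}s_i^2\le\nu v\Big\}.$$
Then $H(q)\le(1-q^2)^{-\nu/2}$ for $0\le q<1$.

*Proof.* The case $q=0$ is clear. For $q>0$ put
$$\delta=\sqrt{1-q^2},\qquad \gamma=\frac{q^2}{2(1+q)^2},\qquad c=rv=\frac{t^2}{1+t},\qquad\kappa=qc.$$
We have $(1-\beta)\kappa=\beta qv$. From $t^2\le1/2$ it follows that
$$r\le2\beta\le1,\qquad c\le1-1/\sqrt2<1/3,\qquad c\le2t^2v,\qquad c\le(\sqrt2-1)t. \tag{A.8}$$

In the definition of $H$, drop $1_{\mathcal E'}$ and use
$$1_{\mathcal E}\le1_{\{|B|\le\nu\}}\exp\Big\{\gamma\Big(\nu v-\sum_{i\in B}s_i^2\Big)\Big\}.$$
Given $B$, the expectation factors over the rows.

We need one Gaussian integral. If $(a,a')$ is centered normal with variances $V,V'$ and covariance $\mu$, then
$$E\,K_q(a,a')=\{(1-q\mu)^2-q^2(1-V)(1-V')\}^{-1/2}. \tag{A.9}$$
We use this only when $V,V'\le1$ and either one variance is 1 or $\mu=0$. In these cases the integral converges.

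For $i\notin B$, the variable $u_i$ has variance 1. Its covariance with $u_i'$ is $-c$ when $i$ belongs to the copy $B'$, and $rc$ otherwise. The factor of such a row is therefore
$$F_0=\frac\beta{1+\kappa}+\frac{1-\beta}{1-r\kappa}=1+\frac{r\kappa^2}{(1+\kappa)(1-r\kappa)}.$$

For $i\in B\cap B'$ we use $K_q(s,s)=\delta^{-1}\exp\{qs^2/(1+q)\}$. Since $t+v=1$, Jensen's inequality gives
$$E\,e^{-\gamma s_i^2}K_q(s_i,s_i)=\frac1\delta\Big(t+\frac v{(1+q)^2}\Big)^{-1/2}\le\frac J\delta,$$
where
$$J=\Big(t+\frac v{1+q}\Big)^{-1}=1+qv-\frac{q^2vt}{1+qt}\ \ge 1.$$
For $i\in B\setminus B'$ we drop $e^{-\gamma s_i^2}$ and use (A.9). Hence the factor of a row in $B$ is at most
$$F_1=\frac{\beta J}{\delta}+\frac{1-\beta}{1+\kappa}.$$

As $vt\le1/4$, we have $J/\delta\ge J+q^2/2\ge1+qv+q^2/4$. Together with $1/(1+\kappa)\ge1-\kappa$, this gives $F_1\ge1+\beta q^2/4$. By (A.8),
$$1\le F_0\le1+2\beta q^2c^2/(1-c^2)\le1+\beta q^2/4\le F_1.$$
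Since $g-\nu\le\nu/r$, it follows that
$$H(q)\le e^{\gamma\nu v}F_1^\nu F_0^{g-\nu}\le\big(e^{\gamma v}F_1F_0^{1/r}\big)^\nu.$$

We must show that $\delta e^{\gamma v}F_1F_0^{1/r}\le1$. Because $\log y\le y-1$, it suffices to prove that
$$\Psi:=\gamma v+(\delta F_1-1)+(F_0-1)/r\le0.$$
Using $\delta\le1-q^2/2$ and $(1-\beta)\kappa=\beta qv$, the terms linear in $q$ cancel and we find
$$\delta F_1-1\le-\frac{q^2t^3v}{1+qt}+(1-\beta)\frac{\kappa^2-q^2/2}{1+\kappa}.$$
Consequently
$$\frac{2(1+\kappa)}{q^2}\Psi\le\frac{v(1+\kappa)}{(1+q)^2}-\frac{2t^3v(1+\kappa)}{1+qt}-(1-\beta)+2c^2\Big(1-\beta+\frac1{1-r\kappa}\Big).$$
The first two terms add up to at most $v(1-2t^3)/(1+q)\le v(1-2t^3)$. By (A.8), the last term is at most $2c^2(1+\sqrt2)\le4t^3v$. Finally, $v-(1-\beta)=-tv$. The right side is thus at most $-tv(1-2t^2)\le0$. ∎

**Lemma 5.** Let $0<\alpha<1/2$, $g=\lceil\alpha n\rceil$, $p/n\to\rho\in(\alpha^2,\infty)$, and $M=O(n^{1/5})$. There is a $\zeta=\zeta(\alpha,\rho)>0$ such that for large $n$ there exist $(M,g)$-systems with orthonormal $\theta_1,\dots,\theta_M$ and
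$$E\big(N-(1-\zeta)n\big)_+=o(n).$$

*Proof.* Choose $\beta\in(\alpha,1/2]$ with $\alpha\beta<\rho$. Put $\zeta=1-\alpha/\beta$, and start with $N_0=\lceil g/\beta\rceil=(1-\zeta)n+O(1)$ rows. Draw $s$, and given $s$ draw $M$ independent pairs $(B_j,u_j)$ according to (A.7). Take $[u_1,\dots,u_M,G]O$ as the matrix of regressors, and put $z_i=s_i$. Let $\theta_j$ be the $j$th column of $O^{-1}$. Then $x_i\theta_j=z_i$ for $i\in B_j$.

Group $j$ consists of the first $g$ members of $B_j$. If there are too few, complete it with new rows, generated conditionally on membership in $B_j$, multiplied by the same $O$, and used by no other group. This adds $O(M\sqrt n)$ rows on average.

In group $j$ the $j$th column before rotation equals $s$, and the other $M-1$ special columns still follow (A.7). A permutation of columns can be absorbed in $O$. Thus $X_j$ has the law $P_{M-1}$ defined before (A.6).

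The blocks in (A.6) have width $d\ge p-M+1$. For some fixed $\varepsilon>0$ and all large $n$, we therefore have $\nu:=d-3\ge(\beta+\varepsilon)g$. Lemma 4 gives (A.5), and Chebyshev's inequality gives $P(\mathcal E^c)\le4/(\varepsilon^2g)$. Hence
$$D(P_{M-1},P_0)=O(M\sqrt{n\log n}).$$

It remains to hide $s$ in $P_0$, the law of $[s,G]O$. Apply Lemma 3 with $s$ in the role of $u$, with no side variable, and with $\mathcal E$ certain. By (A.9), $(1-v)^2=\beta$, and Bernoulli's inequality,
$$H(q)=(1-\beta q^2)^{-g/2}\le(1-q^2)^{-\beta g/2}\le(1-q^2)^{-(p-3)/2}.$$
So each $X_j$ is within distance $O(M\sqrt{n\log n})$ of a standard normal matrix. Repairing all groups adds $O(M^2\sqrt{n\log n})=o(n)$ rows on average. ∎

### Proof of Theorem 3

Fix $0<\alpha<\min(\sqrt\rho,1/2)$ and put $M=L+1$. Lemmas 5 and 2 give $E\epsilon^*\le1-\alpha+o(1)$. Let $\alpha$ increase to $\min(\sqrt\rho,1/2)$, and use the variance bound in Lemma 2. ∎

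### Proof of Theorem 4

*Part (a).* Choose $\rho'>\rho$ with $a_L(\rho')<\alpha$, so that $h/n$ has a limit below $\alpha$. There is then a constant $R$ such that, with probability tending to 1, at least $h$ good observations have $|e_i|\le R\sigma$. Apply (A.2) to $h$ of them. Some listed fit $\hat\theta$ satisfies
$$|x_i(\hat\theta-\theta)|\le2R\sigma\quad\text{for more than } b \text{ good observations}. \tag{A.10}$$

We claim that for some fixed $\tau\in(0,1)$, with probability tending to 1, no unit vector $e$ has $|x_ie|\le\tau$ for more than $b$ good observations. Put $\varepsilon=(\rho'-\rho)/3$ and $C_0=1+3/\sqrt\varepsilon$. With probability tending to 1, the matrix of good regressors has operator norm at most $3\sqrt n$.

Take a $\tau$-net of the unit sphere with at most $(3/\tau)^p$ points. If $e$ violates the claim and $e'$ is its nearest net point, then $|x_i(e-e')|>3\tau/\sqrt\varepsilon$ for at most $\varepsilon n$ good observations. For large $n$, it follows that $|x_ie'|\le C_0\tau$ for at least $p+\varepsilon n$ of them. When $C_0\tau<1$, the probability that this happens for some net point is at most
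$$(3/\tau)^p\,2^n\,(C_0\tau)^{p+\varepsilon n}\le\{6C_0(C_0\tau)^\varepsilon\}^n.$$
This tends to zero for small $\tau$, which proves the claim.

By (A.10), $\|\hat\theta-\theta\|\le2R\sigma/\tau$. The events used involve only the good regressors and the standardized errors, so the convergence is uniform.

*Part (b).* Take the system of Lemma 5 with $M=\lceil4L/\eta\rceil$. Its vectors $\theta_j$ may depend on the regressors. To remove this dependence, let $U\sim N(0,I/(4p))$ be independent of the system, and put
$$\vartheta_j=U+\lambda\theta_j,\qquad\lambda=c_1/M,$$
where $c_1\in(0,1/4]$ satisfies $c_1\sqrt{\alpha\rho}<\eta\zeta/4$. Replace each $z_i$ by $x_iU+\lambda z_i$. Group $j$ now lies on the hyperplane given by $\vartheta_j$.

Given the system, the divergence of the law of $\vartheta_j$ from that of $U$ is $2p\lambda^2$. Hence the mutual information of $X_j$ and $\vartheta_j$ is at most $2p\lambda^2$. Since $X_j$ is standard normal, this mutual information is the mean divergence from the standard normal law of the conditional law of $X_j$ given $\vartheta_j$.

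Apply (A.4) conditionally on $\vartheta_j$, and repair the group once more. By Jensen's inequality this adds at most $\lambda\sqrt{gp}$ rows on average. Afterwards $X_j$ is standard normal and independent of $\vartheta_j$. Doing this for all $j$ adds at most $c_1\sqrt{gp}$ rows on average. Markov's inequality now gives $P(N>n)\le\eta/4$ for large $n$.

Add independent $N(0,\sigma^2)$ errors to all responses. For every $j$, conditionally on $\vartheta_j$, group $j$ is exactly a sample of $g$ good observations with parameter $\vartheta_j$. When $N\le n$, pad the array to size $n$, shuffle it, and call the result $Z$.

The $\vartheta_j$ are at distance $\sqrt2\lambda$ from one another. At most $L$ of them can be at distance less than $\lambda/\sqrt2$ from $T(Z)$. So there is a fixed $j$ with
$$P\{N\le n,\ \operatorname{dist}(\vartheta_j,T(Z))<\lambda/\sqrt2\}\le L/M\le\eta/4.$$
Also $P(\|\vartheta_j\|>1)\to0$, because $\|U\|\to1/2$ in probability and $\lambda\le1/4$. Therefore, for large $n$,
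$$P\{N\le n,\ \|\vartheta_j\|\le1,\ \operatorname{dist}(\vartheta_j,T(Z))\ge\lambda/\sqrt2\}\ge1-\eta.$$

The opponent draws the rest of the array from its conditional law given $\vartheta_j$ and the observations of group $j$. If $N\le n$, the opponent adds these rows and the padding, and otherwise adds arbitrary points. The last inequality must hold conditionally on some value $\vartheta_j=\theta$ with $\|\theta\|\le1$. Since $M\le5L/\eta$, the assertion follows with $c=c_1\eta/(5\sqrt2)$. ∎
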